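# Exact epi-limits of relaxed stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost sure constraint can be relaxed by conditioning it on a σ-algebra $\mathcal F_n$. We compute the epi-limits of the relaxed problems along arbitrary sequences $(\mathcal F_n)$. The problems are static and possibly nonconvex, with a compact control set, a closed convex constraint set and integrably bounded Carathéodory data on a standard atomless probability space. Under a qualification condition, or with a slowly vanishing tolerance, the limit is determined by a profile that records the conditional probabilities and the masses of their atoms. Profiles always converge along a subsequence, and their convergence is necessary and sufficient for that of all qualified problems. For continuous constraint operators on any probability space, we also find the exact hypothesis in Leclère's epiconvergence theorem: Kudo convergence for the weak topology, and a strictly weaker condition for the strong one.

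*Keywords:* Stochastic optimization, Epiconvergence, Convergence of σ-algebras, Young measures

## 1. Introduction

An almost sure constraint imposes one condition per scenario. Decomposition methods such as Dual Approximate Dynamic Programming [4,7] reduce their number by averaging. The problem

$$\min_{\boldsymbol u}\ \mathbb E[j(\boldsymbol u)]\qquad\text{s.t.}\quad \theta(\boldsymbol u)\in C\ \text{ a.s.},\tag{1}$$

set on a probability space $(\Omega,\mathcal F,\mathbb P)$, is replaced by

$$\min_{\boldsymbol u}\ \mathbb E[j(\boldsymbol u)]\qquad\text{s.t.}\quad \mathbb E[\theta(\boldsymbol u)\mid\mathcal F_n]\in C\ \text{ a.s.},\tag{2}$$

where $\mathcal F_n\subset\mathcal F$. Related relaxations arise from dual decision rules [10]. We ask what Problem (2) converges to.

Leclère [17, Theorem 3] proved that (2) epi-converges to (1) under two hypotheses. The objective and the constraint must be continuous operators, the latter with values in $L^p$, strong or weak. Moreover $(\mathcal F_n)$ must Kudo-converge to $\mathcal F$, meaning that $\mathbb P(A\mid\mathcal F_n)\to1_A$ in probability for every event $A$. This yields convergence of optimal values when approximate solutions have cluster points. For nonconvex problems, however, the usual topologies give either continuity or compactness, but not both.

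We work in the compact space of Young measures and assume no convergence of $(\mathcal F_n)$. To each σ-algebra we attach a *profile*, which is a point of a compact metrizable space. For a standard atomless space, a compact control set and the data described in Section 2, we prove the following.

- If the profiles converge, Problems (2) epi-converge to an explicit problem and their values converge. This needs a qualification condition or a slowly vanishing tolerance on the constraint (Theorem 6).
- Conversely, if the values of all qualified problems converge, so do the profiles. We also determine all possible limits (Theorem 7).
- The values tend to that of (1) for all data if and only if $\mathcal F_n\to\mathcal F$ in Boylan's metric (Corollary 8). Under Kudo convergence alone they may tend to a smaller number, or have no limit.

In the abstract setting of [17], we then replace the hypothesis on $(\mathcal F_n)$ by a necessary and sufficient one and allow lower semicontinuous objectives (Theorem 9).

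Convergence of σ-algebras has been studied by Boylan [6], Kudo [16] and many others; see [5,23]. Van Zandt [22] relates Boylan's metric to the value of information, and Papageorgiou [18] treats set-valued conditional expectations under varying σ-algebras. The closest construction to ours is that of Artstein [2], who compactifies the set of σ-algebras under Kudo convergence by adding relaxed σ-fields. We borrow this idea but need a finer compactification, since sequences with the same Kudo limit can give different limit values. The extra information is the list of masses of conditional atoms. It is the invariant in Rokhlin's classification of a single partition [20], and we pass to the limit in it as in Kingman's paintbox construction [15]. That the absence of atoms convexifies integrals and conditional expectations is classical [3,11,14]. To our knowledge, the partial convexification found here along a sequence of σ-algebras, and its converse, are new. A separate line of work approximates the probability rather than the constraint; see for instance [12,13].

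Section 2 states the assumptions and Section 3 contains the results. Section 4 computes some limits. Section 5 returns to Dual Approximate Dynamic Programming.

### Notation

Controls and other random variables on $\Omega$ are in bold, and $\theta(\boldsymbol u)$ stands for $\omega\mapsto\theta(\omega,\boldsymbol u(\omega))$. We write $\mu(f)$ for $\int f\,d\mu$ and $d_C$ for the distance to $C$. The function $\mathbb I_A$ equals $0$ on $A$ and $+\infty$ elsewhere. For a compact metric space $X$, the set $\mathcal P(X)$ of Borel probabilities carries the weak topology.

## 2. Problem statement

Except in Section 3.4, $\Omega$ is a compact metric space, $\mathcal F$ is its Borel σ-algebra and $\mathbb P$ is atomless. Every standard Borel space admits such a metric. The *data* of a problem are:

- a nonempty compact metric space $(\mathbb U,d)$;
- a nonempty closed convex subset $C$ of a separable Banach space $\mathbb V$;
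- maps $j:\Omega\times\mathbb U\to\mathbb R$ and $\theta:\Omega\times\mathbb U\to\mathbb V$, measurable in $\omega$ and continuous in $u$, such that $\|\theta\|_1:=\mathbb E[\max_u\|\theta(\cdot,u)\|]$ and $\|j\|_1$ are finite.

We call $j$ or $\theta$ *regular* if it is jointly continuous with values in a finite-dimensional space. Regular maps are dense for $\|\cdot\|_1$.

Let $\mathcal U$ be the set of measurable maps $\Omega\to\mathbb U$. For a σ-algebra $\mathcal B\subset\mathcal F$ and $\varepsilon\ge0$, set

$$r_{\mathcal B}(\boldsymbol u):=\mathbb E\Big[d_C\big(\mathbb E[\theta(\boldsymbol u)\mid\mathcal B]\big)\Big],\qquad \mathcal U_n^{ad}(\varepsilon):=\{\boldsymbol u\in\mathcal U\mid r_{\mathcal F_n}(\boldsymbol u)\le\varepsilon\}.$$

Thus $\mathcal U_n^{ad}(0)$ is the admissible set of (2). The values of (1) and (2) are denoted by $v$ and $v_n$. Since $C$ is closed and convex, $v_n\le v$.

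The next condition allows small violations of the constraint to be repaired.

**Definition 1.** The data are *qualified* if (1) has an admissible control and, for every $\eta>0$, there are $t\in(0,1]$ and $\delta>0$ with the following property. For almost every $\omega$, all $u\in\mathbb U$ and all $\|z\|\le\delta$, some $u'\in\mathbb U$ satisfies

$$d(u,u')\le\eta,\qquad \theta(\omega,u')\in(1-t)\big(\theta(\omega,u)+z\big)+tC.\tag{3}$$

This places no restriction on the cost, and it allows mixed-integer controls.

**Lemma 1.** *Let $\mathbb U$ be a finite union of compact convex subsets $\mathbb U_a$ of a normed space, with $\theta(\omega,\cdot)$ affine on each of them. If all the sets $\theta(\omega,\mathbb U_a)-C$ contain the closed ball of center $0$ and radius $\beta>0$, the data are qualified.*

**Proof.** An admissible control exists by measurable selection. Choose $t\in(0,1]$ with $t\operatorname{diam}\mathbb U\le\eta$, and let $\delta=t\beta$. For $u\in\mathbb U_a$, pick $w\in\mathbb U_a$ with $\theta(\omega,w)-\frac{1-t}{t}z\in C$. Then $u'=(1-t)u+tw$ satisfies (3). □

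## 3. Epiconvergence results

### 3.1. Preliminaries

All our measurable selections are minimizers of Carathéodory functions over a compact metric space, or over the zero set of another such function; see [1, Chapter 18]. We use Lyapunov's theorem in the following form: for a finite atomless measure $\mu$, an integrable $h$ with values in $\mathbb R^k$ and $t\in[0,1]$, there is a measurable set $A$ with $\mu(1_Ah)=t\mu(h)$.

#### Young measures and epiconvergence

Let $\mathcal Y$ be the compact convex set of all $\nu\in\mathcal P(\Omega\times\mathbb U)$ with first marginal $\mathbb P$. We identify $\boldsymbol u\in\mathcal U$ with the law of $(\omega,\boldsymbol u(\omega))$, and set $r_{\mathcal B}=+\infty$ on $\mathcal Y\setminus\mathcal U$. By density of regular maps, $\nu\mapsto\nu(j)$ is continuous on $\mathcal Y$.

Functions $F_n$ *epi-converge* to $F$ if $\liminf F_n(y_n)\ge F(y)$ whenever $y_n\to y$, and if every $y$ is the limit of a *recovery sequence* with $F_n(y_n)\to F(y)$. For indicator functions this is Painlevé–Kuratowski convergence of the sets. On a compact metric space, every sequence has an epi-convergent subsequence and epi-limits are lower semicontinuous. Moreover, epiconvergence is preserved by adding a continuous function, the infima converge, and cluster points of asymptotically minimizing sequences are minimizers [9, Chapters 6–8].

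#### Profile of a σ-algebra

Let $X$ be a compact metric space. A *cell* over $X$ is a probability on $X\times[0,1]$ of the form

$$m=\sum_{i\ge1}s_i\,\delta_{(x_i,s_i)}+\rho\otimes\delta_0,\qquad s_1\ge s_2\ge\dots\ge0,\tag{4}$$

where $\rho$ is a nonnegative measure on $X$. The terms with $s_i>0$ are the *blocks*, and $\rho$ is the *dust*. The points $x_i$ need not be distinct, and $\rho$ may have atoms. The cell determines its blocks, since $m(\{(x,s)\})/s$ of them are located at $(x,s)$. We denote by $\mathcal M(X)$ the set of cells, and regard functions on $X$ as functions on $X\times[0,1]$.

**Lemma 2.** *Every sequence of cells $(m_n)$ has a subsequence along which each $(x_i^n,s_i^n)$ converges to some $(x_i,s_i)$, and $m_n$ converges to a cell (4) with these $(x_i,s_i)$. In particular $\mathcal M(X)$ is compact.*

**Proof.** By diagonal extraction we may assume that the pairs converge and that $m_n\to m$ in $\mathcal P(X\times[0,1])$. Since $s_i^n\le1/i$, the measure $m-\sum_{i\le k}s_i\delta_{(x_i,s_i)}$ is nonnegative and carried by $X\times[0,1/k]$. Let $k\to\infty$. □

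For $\mu\in\mathcal P(\Omega)$, let $\hat\mu$ be the image of $\mu$ under $x\mapsto(x,\mu(\{x\}))$. It is a cell whose blocks are the atoms of $\mu$. The map $\mu\mapsto\hat\mu$ is Borel, because $(\mu,x)\mapsto\mu(\{x\})$ is upper semicontinuous.

**Definition 2.** Let $(\mu_\omega)$ be a regular conditional probability of $\mathbb P$ given $\mathcal B$. The *profile* $\Lambda_{\mathcal B}\in\mathcal P(\mathcal M(\Omega))$ is the law of $\hat\mu_\omega$.

Every profile belongs to the compact metrizable set

$$\mathfrak L:=\Big\{\Lambda\in\mathcal P(\mathcal M(\Omega))\ \Big|\ \int m(g)\,\Lambda(dm)=\mathbb E[g]\ \text{ for all continuous }g:\Omega\to\mathbb R\Big\}.$$

#### Optimization on a cell

Let $\pi:\mathcal M(\Omega\times\mathbb U)\to\mathcal M(\Omega)$ be the continuous map that forgets the control. For $m$ as in (4), the compact set $\Gamma(m):=\pi^{-1}(m)$ consists of the measures

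$$\gamma=\sum_is_i\,\delta_{(x_i,u_i,s_i)}+\sigma\otimes\delta_0,$$

where $u_i\in\mathbb U$ and $\sigma$ is a nonnegative measure on $\Omega\times\mathbb U$ with first marginal $\rho$. Each block thus receives a single control, whereas the dust may randomize.

**Lemma 3.** *Let $E$ be a Euclidean space, and let $f:\Omega\times\mathbb U\to E$ and $G:E\to\mathbb R$ be continuous. Then $\phi(m):=\min_{\gamma\in\Gamma(m)}G(\gamma(f))$ is continuous on $\mathcal M(\Omega)$, and for every $\mathcal B$,*

$$\inf_{\boldsymbol u\in\mathcal U}\mathbb E\Big[G\big(\mathbb E[f(\boldsymbol u)\mid\mathcal B]\big)\Big]=\int\phi\,d\Lambda_{\mathcal B}.\tag{5}$$

**Proof.** For a finite measure $\tau$ on $\Omega$, let $K(\tau)$ be the set of vectors $\sigma(f)$, where $\sigma\ge0$ has first marginal $\tau$. It is compact and convex, with support function

$$a\mapsto\int\max_u\langle a,f(x,u)\rangle\,\tau(dx).\tag{6}$$

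Hence $K(\tau)$ depends continuously on $\tau$ for the Hausdorff distance. For $m$ as in (4), put $\tau_k=\rho+\sum_{i>k}s_i\delta_{x_i}$ and

$$R(m):=\{\gamma(f)\mid\gamma\in\Gamma(m)\}\ \subset\ R_k(m):=\sum_{i\le k}s_if(x_i,\mathbb U)+K(\tau_k).$$

Every point of $R_k(m)$ lies within $\|f\|_\infty/\sqrt k$ of $R(m)$. We show this by the random rounding used by Cassels [8] for the Shapley–Folkman–Starr theorem. Write $\sigma=\tau_k(dx)\sigma_x(du)$. Keep the kernel $\sigma_x$ on the dust, and draw $u_i$ from $\sigma_{x_i}$ independently for $i>k$. The contribution of these blocks and of the dust has mean $\sigma(f)$ and variance at most $\|f\|_\infty^2\sum_{i>k}s_i^2\le\|f\|_\infty^2/k$. Some realization therefore achieves the bound.

Let $m_n\to m$. Along a subsequence given by Lemma 2, $R_k(m_n)\to R_k(m)$ for each $k$, and hence $R(m_n)\to R(m)$. This applies to every subsequence, so $R$ and $\phi$ are continuous.

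We turn to (5). Fix $\mu\in\mathcal P(\Omega)$ with atomless part $\rho$. The set $\{\rho(f(\boldsymbol u))\mid\boldsymbol u\text{ Borel}\}$ is convex by Lyapunov's theorem. By measurable selection its support function is (6) with $\tau=\rho$, so it is dense in $K(\rho)$. The values of $\boldsymbol u$ at the atoms of $\mu$ can be chosen freely. Thus the vectors $\mu(f(\boldsymbol u))$ form a dense subset of $R(\hat\mu)$. In particular the inequality $\ge$ holds in (5).

Let $(\boldsymbol w_l)$ enumerate the simple functions built on a countable algebra generating $\mathcal F$, with values in a countable dense subset of $\mathbb U$. They are dense for convergence in $\mu$-measure, whatever $\mu$. Hence $\phi(\hat\mu)=\inf_lG(\mu(f(\boldsymbol w_l)))$ for all $\mu$. Given $\varepsilon>0$, let $l(\omega)$ be the first index that is $\varepsilon$-optimal for $\mu_\omega$, and put $\boldsymbol u(\omega)=\boldsymbol w_{l(\omega)}(\omega)$. As $l(\cdot)$ is $\mathcal B$-measurable, $\mathbb E[f(\boldsymbol u)\mid\mathcal B](\omega)=\mu_\omega(f(\boldsymbol w_{l(\omega)}))$ almost surely. This gives the reverse inequality. □

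**Lemma 4.** *Let $\theta$ be regular, $g:\Omega\times\mathbb U\to\mathbb R^k$ continuous, $\boldsymbol u,\boldsymbol u'\in\mathcal U$ and $t\in[0,1]$. For every $\mathcal B$ there is $\boldsymbol w\in\mathcal U$ such that*

$$\mathbb E[g(\boldsymbol w)]=t\,\mathbb E[g(\boldsymbol u)]+(1-t)\,\mathbb E[g(\boldsymbol u')],\qquad r_{\mathcal B}(\boldsymbol w)\le t\,r_{\mathcal B}(\boldsymbol u)+(1-t)\,r_{\mathcal B}(\boldsymbol u').$$

**Proof.** Partition $\Omega$ into the atoms $B_1,B_2,\dots$ of $\mathbb P|_{\mathcal B}$ and a set $B_0\in\mathcal B$ on which $\mathbb P|_{\mathcal B}$ is atomless. Let the random vector $\boldsymbol h$ list $g(\boldsymbol u)$, $\theta(\boldsymbol u)$, $d_C(\mathbb E[\theta(\boldsymbol u)\mid\mathcal B])$ and the same quantities for $\boldsymbol u'$. Lyapunov's theorem gives sets $A_l\subset B_l$ with $\mathbb E[1_{A_l}\boldsymbol h]=t\,\mathbb E[1_{B_l}\boldsymbol h]$. For $l=0$ we apply it to $\mathbb E[\boldsymbol h\mid\mathcal B]$, so that $A_0\in\mathcal B$.

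Let $\boldsymbol w=\boldsymbol u$ on $\bigcup_lA_l$ and $\boldsymbol w=\boldsymbol u'$ elsewhere. The first claim is immediate. Since $A_0\in\mathcal B$, the contribution of $B_0$ to $r_{\mathcal B}(\boldsymbol w)$ is exactly the required convex combination. On $B_l$ with $l\ge1$, we have $\mathbb E[\theta(\boldsymbol w)\mid\mathcal B]=t\,\mathbb E[\theta(\boldsymbol u)\mid\mathcal B]+(1-t)\,\mathbb E[\theta(\boldsymbol u')\mid\mathcal B]$, and $d_C$ is convex. □

### 3.2. Main result

For $\Lambda\in\mathfrak L$, let $\mathcal Q(\Lambda)$ be the compact set of probabilities $Q$ on $\mathcal M(\Omega\times\mathbb U)$ whose image under $\pi$ is $\Lambda$. Each such $Q$ defines $\nu_Q\in\mathcal Y$ by $\nu_Q(g)=\int\gamma(g)\,Q(d\gamma)$. The limit admissible set and the value of a cell are

$$\mathcal Y^\Lambda:=\{\nu_Q\mid Q\in\mathcal Q(\Lambda),\ \gamma(\theta)\in C\text{ for }Q\text{-almost every }\gamma\},\tag{7}$$

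$$\varphi(m):=\inf\{\gamma(j)\mid\gamma\in\Gamma(m),\ \gamma(\theta)\in C\}.\tag{8}$$

Since $\Lambda\in\mathfrak L$, the function $\max_u(|j|+\|\theta\|)$ is $m$-integrable for $\Lambda$-almost every $m$. For such $m$, $\gamma(j)$ and $\gamma(\theta)$ are well defined, and they are continuous on $\Gamma(m)$ by approximation with regular maps. We also set

$$r^\Lambda(\nu):=\inf\Big\{\int d_C(\gamma(\theta))\,Q(d\gamma)\ \Big|\ Q\in\mathcal Q(\Lambda),\ \nu_Q=\nu\Big\}.$$

Replacing $\theta$ by a regular $\theta'$ changes this integral by at most $\|\theta-\theta'\|_1$. The integral is therefore continuous in $Q$, the infimum is attained when finite, and $\mathcal Y^\Lambda=\{r^\Lambda=0\}$.

**Proposition 5.** *If $\Lambda_{\mathcal F_n}\to\Lambda$, then $r_{\mathcal F_n}$ epi-converges to $r^\Lambda$ on $\mathcal Y$. Moreover, for every $\lambda>0$,*

$$\min_{\nu\in\mathcal Y}\big\{\nu(j)+\lambda r^\Lambda(\nu)\big\}=\int\min_{\gamma\in\Gamma(m)}\big\{\gamma(j)+\lambda d_C(\gamma(\theta))\big\}\,\Lambda(dm).\tag{9}$$

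**Proof.** Changing $\theta$ into $\theta'$ preserves the domains of $r_{\mathcal F_n}$ and $r^\Lambda$, and moves their values by at most $\|\theta-\theta'\|_1$. Likewise, the left side of (9) and the integrand on the right, as an element of $L^1(\Lambda)$, are Lipschitz in $(j,\theta)$. We may thus assume that $j$ and $\theta$ are regular. Passing to a subsequence, we may also assume that $r_{\mathcal F_n}$ epi-converges to some $r$. We have to show that $r=r^\Lambda$.

*Step 1: $r\ge r^\Lambda$.* Let $r(\nu)<\infty$, with recovery sequence $(\boldsymbol u_n)$, and let $\mu^n_\omega$ be the conditional probability given $\mathcal F_n$. Let $\gamma^n_\omega$ be the image of $\mu^n_\omega$ under $x\mapsto(x,\boldsymbol u_n(x),\mu_\omega^n(\{x\}))$. Its law $Q_n$ belongs to $\mathcal Q(\Lambda_{\mathcal F_n})$ and satisfies

$$\nu_{Q_n}=\boldsymbol u_n,\qquad\int d_C(\gamma(\theta))\,Q_n(d\gamma)=r_{\mathcal F_n}(\boldsymbol u_n).$$

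By Lemma 2, $(Q_n)$ has a cluster point $Q$. Then $Q\in\mathcal Q(\Lambda)$, $\nu_Q=\nu$ and $\int d_C(\gamma(\theta))\,dQ=r(\nu)$.

*Step 2: $r$ is convex.* Let $(\boldsymbol u_n)$ and $(\boldsymbol u_n')$ be recovery sequences for $\nu$ and $\nu'$ in the domain of $r$. Let $(g_k)$ be a dense sequence of continuous functions on $\Omega\times\mathbb U$. Apply Lemma 4 with $\mathcal B=\mathcal F_n$ and $g=(g_1,\dots,g_n)$. The resulting controls converge to $t\nu+(1-t)\nu'$, so $r(t\nu+(1-t)\nu')\le tr(\nu)+(1-t)r(\nu')$.

*Step 3: $r\le r^\Lambda$.* For continuous $g$, let $\phi_g(m)=\min_{\gamma\in\Gamma(m)}\{\gamma(g)+d_C(\gamma(\theta))\}$. Convergence of infima and Lemma 3, with $f=(g,\theta)$, give

$$c(g):=\min_{\nu'\in\mathcal Y}\{\nu'(g)+r(\nu')\}=\lim_n\int\phi_g\,d\Lambda_{\mathcal F_n}=\int\phi_g\,d\Lambda.\tag{10}$$

Integrating $\phi_g(\pi\gamma)\le\gamma(g)+d_C(\gamma(\theta))$ against $Q\in\mathcal Q(\Lambda)$ shows that $c(g)\le\nu(g)+r^\Lambda(\nu)$ for all $\nu$. The function $r$ is convex and lower semicontinuous, and it is proper by (10). The Fenchel–Moreau theorem yields

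$$r(\nu)=\sup_g\{c(g)-\nu(g)\}\le r^\Lambda(\nu).$$

Finally, (9) follows from (10) with $g=j/\lambda$. □

**Theorem 6.** *Assume that $\Lambda_{\mathcal F_n}\to\Lambda$, as is always the case along a subsequence. For any data as in Section 2 there are nonnegative numbers $\bar\varepsilon_n\to0$, all equal to $0$ if the data are qualified, such that the following holds whenever $\bar\varepsilon_n\le\varepsilon_n\to0$.*

1. *For every continuous $J:\mathcal Y\to\mathbb R$, the functions $J+\mathbb I_{\mathcal U_n^{ad}(\varepsilon_n)}$ epi-converge to $J+\mathbb I_{\mathcal Y^\Lambda}$.*
2. *The optimal values converge in $\mathbb R\cup\{+\infty\}$:*
$$\lim_n\ \inf_{\boldsymbol u\in\mathcal U_n^{ad}(\varepsilon_n)}\mathbb E[j(\boldsymbol u)]=\inf_{\nu\in\mathcal Y^\Lambda}\nu(j)=\int\varphi\,d\Lambda.\tag{11}$$
3. *Every asymptotically optimal sequence $\boldsymbol u_n\in\mathcal U_n^{ad}(\varepsilon_n)$ has cluster points in $\mathcal Y$, and they minimize $\nu(j)$ over $\mathcal Y^\Lambda$.*

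*For all data, qualified or not, $\liminf_nv_n\ge\int\varphi\,d\Lambda$.*

**Proof.** By Proposition 5, for any $\varepsilon_n\to0$ the outer limit of $\mathcal U_n^{ad}(\varepsilon_n)$ lies in $\mathcal Y^\Lambda$. We show that $\mathcal Y^\Lambda$ lies in the inner limit. If it is empty, take $\bar\varepsilon_n=0$. Otherwise let $D$ be a metric for $\mathcal Y$, and put

$$e_n(\nu)=\inf_{\boldsymbol u\in\mathcal U}\{D(\boldsymbol u,\nu)+r_{\mathcal F_n}(\boldsymbol u)\}.$$

These functions are 1-Lipschitz. By Proposition 5 they tend to $0$ pointwise on the compact set $\mathcal Y^\Lambda$, hence uniformly. So $\bar\varepsilon_n=\frac1n+\max_{\mathcal Y^\Lambda}e_n$ is suitable.

Suppose now that the data are qualified, and let $\boldsymbol u^0$ be admissible for (1). Let $\nu\in\mathcal Y^\Lambda$, and take $\boldsymbol u_n\to\nu$ with $r_{\mathcal F_n}(\boldsymbol u_n)\to0$. Fix $\eta>0$, with $t$ and $\delta$ as in Definition 1. Put $\boldsymbol Z=\mathbb E[\theta(\boldsymbol u_n)\mid\mathcal F_n]$ and $B=\{d_C(\boldsymbol Z)<\delta\}\in\mathcal F_n$. A dense sequence in $C$ provides an $\mathcal F_n$-measurable $\boldsymbol z$ with $\|\boldsymbol z\|\le\delta$ and $\boldsymbol Z+\boldsymbol z\in C$ on $B$.

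On $B$, select $\boldsymbol u'_n$ measurably so that (3) holds for $\boldsymbol u_n$ and $\boldsymbol z$. Outside $B$, let $\boldsymbol u_n'=\boldsymbol u^0$. On $B$ we have

$$\mathbb E[\theta(\boldsymbol u_n')\mid\mathcal F_n]\in(1-t)(\boldsymbol Z+\boldsymbol z)+tC\subset C,$$

so $\boldsymbol u_n'\in\mathcal U_n^{ad}(0)$. By Markov's inequality,

$$\mathbb E[d(\boldsymbol u_n,\boldsymbol u_n')]\le\eta+\operatorname{diam}(\mathbb U)\,r_{\mathcal F_n}(\boldsymbol u_n)/\delta.$$

As $\eta$ is arbitrary, we can choose $\boldsymbol u_n'\in\mathcal U_n^{ad}(0)$ with $\mathbb E[d(\boldsymbol u_n,\boldsymbol u_n')]\to0$. Then $\boldsymbol u_n'\to\nu$, and $\bar\varepsilon_n=0$ is suitable.

This proves item 1. Item 3 and the first equality in (11) follow from the compactness of $\mathcal Y$. Now let $\lambda\uparrow\infty$ in (9). By compactness and lower semicontinuity, the left side increases to $\inf_{\mathcal Y^\Lambda}\nu(j)$, and the integrand increases to $\varphi(m)$ for $\Lambda$-almost every $m$. The integrand is bounded below by the integrable function $-m(\max_u|j|)$, so monotone convergence gives the second equality. The last claim follows from (11) and $\mathcal U_n^{ad}(0)\subset\mathcal U_n^{ad}(\varepsilon_n)$. □

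### 3.3. Converse result

No information in the profile is superfluous, and every element of $\mathfrak L$ occurs as a limit.

**Theorem 7.** *For any sequence $(\mathcal F_n)$, the following statements are equivalent:*

1. *the profiles $\Lambda_{\mathcal F_n}$ converge;*
2. *for all qualified data, the functions $\nu\mapsto\nu(j)+\mathbb I_{\mathcal U_n^{ad}(0)}(\nu)$ epi-converge on $\mathcal Y$;*
3. *for all qualified data, the values $v_n$ converge.*

*Moreover, every $\Lambda\in\mathfrak L$ is a limit of profiles, and it is determined by the numbers $\int\varphi\,d\Lambda$ associated with qualified data.*

**Proof.** Theorem 6 gives 1 ⇒ 2, and compactness gives 2 ⇒ 3. Under 3, formula (11) shows that all cluster points of $(\Lambda_{\mathcal F_n})$ give the same numbers $\int\varphi\,d\Lambda$. It thus remains to prove the last sentence of the theorem.

*The values determine $\Lambda$.* For a continuous $g:\Omega\to[0,\infty)$ and an integer $k\ge1$, let

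$$\psi_{g,k}(m)=\int g(x)^ks^{k-1}\,m(dx,ds).$$

This equals $m(g)$ if $k=1$, and $\sum_i(s_ig(x_i))^k$ if $k\ge2$. These functions are continuous. They separate cells, because their integrands span a dense set of continuous functions on $\Omega\times[0,1]$. Hence the functions

$$\Phi=\exp\Big(\sum_{l=1}^L\psi_{g_l,k_l}\Big)$$

separate cells, include the constant $1$, and are stable under products. By the Stone–Weierstrass theorem, their integrals determine $\Lambda$. We show that each $\Phi$ is a uniform limit of cell values (8) of qualified problems.

Let $c=\sum_l\|g_l\|_\infty^{k_l}$, $M=1+e^c$ and $N\ge1$. On $\mathbb R^{L\times N}$ define the convex function $\Psi(z)=\exp(\sum_{l,b}|z_{l,b}|^{k_l})$. Take $\mathbb U=\{1,\dots,N\}\times[0,M]$ and

$$j(x,(a,w))=w,\qquad\theta(x,(a,w))=\big((g_l(x)1_{a=b})_{l,b},\,w\big),\qquad C=\operatorname{epi}\Psi.$$

The points $\theta(x,(a,M))$ form a compact subset of the interior of $C$, so Lemma 1 applies. For $\gamma\in\Gamma(m)$, let $z_{l,b}=\gamma(g_l1_{a=b})$. We always have $\Psi(z)\le e^c$, so $w$ can be taken constant and equal to $\Psi(z)$. The cell value $\varphi_N(m)$ is therefore the minimum of $\Psi(z)$ over $\Gamma(m)$.

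If $k_l=1$, then $\sum_bz_{l,b}=\psi_{g_l,1}(m)$. If $k_l\ge2$, superadditivity of $y\mapsto y^{k_l}$ gives $\sum_bz_{l,b}^{k_l}\ge\psi_{g_l,k_l}(m)$. Thus $\varphi_N\ge\Phi$.

For an upper bound, give the blocks independent uniform labels $a_i$, and spread the dust evenly over the $N$ labels. Then

$$z_{l,b}=\sum_is_ig_l(x_i)1_{a_i=b}+\rho(g_l)/N.$$

For $k_l\ge2$, expand $z_{l,b}^{k_l}$, take expectations and sum over $b$. The products made of a single repeated block contribute $\psi_{g_l,k_l}(m)$. Every other product carries a factor at most $N^{-2}$ for each $b$, so together they contribute at most $\|g_l\|_\infty^{k_l}/N$. Summing over $l$, we find a labelling with $\Psi(z)\le e^{c/N}\Phi(m)$. Hence $\Phi\le\varphi_N\le e^{c/N}\Phi$, as required.

*Every $\Lambda\in\mathfrak L$ is a limit.* Draw $m$ from $\Lambda$, then $(x,s)$ from $m$. Draw $\ell$ uniformly from $\{1,\dots,m(\{(x,s)\})/s\}$ if $s>0$, and from $[0,1]$ if $s=0$. Add an independent uniform variable $\zeta$ on $[0,1]$. The sample point $y=(m,\zeta,x,s,\ell)$ lives on a standard atomless probability space, and $x$ has law $\mathbb P$. The conditional law given $(m,\zeta)$ puts mass exactly $s$ on $y$.

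Partition $\Omega$ into finitely many Borel sets $A_k$ of diameter at most $1/n$. Apply the isomorphism theorem for standard atomless spaces [20] to each pair $\{x\in A_k\}$, $A_k$ of positive probability. This gives a measure-preserving Borel isomorphism $T_n$ onto $(\Omega,\mathbb P)$, up to null sets, with $T_ny$ within $1/n$ of $x$. Let $\mathcal F_n$ be generated by $(m,\zeta)\circ T_n^{-1}$.

Being injective, $T_n$ preserves the masses of conditional atoms. The random cell of $\mathcal F_n$ is thus the conditional law of $(T_ny,s)$ given $(m,\zeta)$, whereas $m$ is the conditional law of $(x,s)$. Their Wasserstein distance is at most $1/n$, so $\Lambda_{\mathcal F_n}\to\Lambda$. □

We can now decide when the relaxation is consistent. One test problem suffices, and it is qualified by Lemma 1:

$$\mathbb U=[-1,1],\qquad j(\omega,u)=-|u|,\qquad\theta(\omega,u)=u,\qquad C=\{0\}.\tag{12}$$

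Let $X,X'$ be two independent draws from the conditional probability $\mu_\omega^n$ given $\mathcal F_n$. They coincide with probability

$$\kappa_n:=\mathbb E\Big[\sum_x\mu_\omega^n(\{x\})^2\Big]=\iint s\,m(dx,ds)\,\Lambda_{\mathcal F_n}(dm).$$

**Corollary 8.** *The following statements are equivalent:*

1. *$v_n\to v$ for all data, qualified or not;*
2. *$v_n\to v$ for the data (12);*
3. *$\kappa_n\to1$;*
4. *$\mathcal F_n\to\mathcal F$ in Boylan's metric, that is, $\sup_{A\in\mathcal F}\inf_{B\in\mathcal F_n}\mathbb P(A\triangle B)\to0$.*

**Proof.** Clearly 1 ⇒ 2. For (12) we have $v=0$ and $\varphi\le0$. If $m$ has dust, splitting it evenly between $\pm1$ and using the control $0$ on the blocks gives $\varphi(m)<0$. If $m$ has at least two blocks, so does the choice $u_1=-s_2/s_1$, $u_2=1$, with $0$ elsewhere. Under 2, formula (11) thus forces every cluster point of the profiles to be carried by the cells $\delta_{(x,1)}$. This is equivalent to 3.

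Under 3, the definition of $\mathfrak L$ then shows that the profiles converge to the law $\Lambda$ of $\delta_{(\omega,1)}$. We have $\varphi(\delta_{(\omega,1)})=\inf\{j(\omega,u)\mid\theta(\omega,u)\in C\}$, so $\int\varphi\,d\Lambda=v$ by measurable selection. The last claim of Theorem 6 and $v_n\le v$ give 1.

Finally, let $e(A)=\inf_{B\in\mathcal F_n}\mathbb P(A\triangle B)=\mathbb E[\min\{\mu^n_\omega(A),1-\mu^n_\omega(A)\}]$. The set $A$ separates $X$ from $X'$ with probability $2\mathbb E[\mu^n_\omega(A)(1-\mu^n_\omega(A))]$. This number lies in $[e(A),2e(A)]$ and is at most $1-\kappa_n$. If $A$ is a uniformly random union of pieces of a finite partition, its average tends to $(1-\kappa_n)/2$ as the mesh tends to $0$. Therefore $(1-\kappa_n)/4\le\sup_Ae(A)\le1-\kappa_n$, and 3 ⇔ 4. □

### 3.4. Continuous operators

We now take the setting of [17]. The probability space is arbitrary, $p\in[1,\infty)$ is fixed, and $\mathbb V$ is a Banach space with separable dual. An *abstract problem* consists of:

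- a topological space $\mathcal U$ and a lower semicontinuous $J:\mathcal U\to\mathbb R\cup\{+\infty\}$;
- a continuous operator $\Theta:\mathcal U\to L^p(\Omega;\mathbb V)$;
- the set $\mathcal C$ of $L^p$ selections of a multifunction $S$ with nonempty closed convex values, measurable with respect to every $\mathcal F_n$.

Let $\tilde J(\boldsymbol u)=J(\boldsymbol u)+\mathbb I_{\mathcal C}(\Theta(\boldsymbol u))$ and $\tilde J_n(\boldsymbol u)=J(\boldsymbol u)+\mathbb I_{\mathcal C}(\mathbb E[\Theta(\boldsymbol u)\mid\mathcal F_n])$. Epiconvergence is sequential, as in Section 3.1.

**Theorem 9.**

1. *With the strong topology on $L^p$, $\tilde J_n$ epi-converges to $\tilde J$ for all abstract problems if and only if*
$$\liminf_n\mathbb E\big[(\mathbb E[\boldsymbol Y\mid\mathcal F_n])^+\big]>0\quad\text{for all }\boldsymbol Y\in L^p(\Omega;\mathbb R)\text{ with }\mathbb P(\boldsymbol Y>0)>0.\tag{13}$$
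2. *With the weak topology, the same conclusion holds if and only if $(\mathcal F_n)$ Kudo-converges to $\mathcal F$.*

Kudo convergence to $\mathcal F$ implies (13), and Section 4.3 shows that the converse fails. For continuous $J$, the "if" part of item 2 is due to Leclère.

**Proof.** Consider the property

$$\boldsymbol X_k\to\boldsymbol X,\quad n_k\uparrow\infty,\quad\mathbb E[\boldsymbol X_k\mid\mathcal F_{n_k}]\in\mathcal C\quad\Longrightarrow\quad\boldsymbol X\in\mathcal C.\tag{14}$$

It implies the lower inequality of epiconvergence, and constant sequences are then recovery sequences because $\tilde J_n\le\tilde J$. It is also necessary, as the choice $\mathcal U=L^p$, $\Theta=\mathrm{id}$, $J=0$ shows.

*Strong topology.* Assume (13), and suppose that (14) fails. By separability, some $x_0\in\mathbb V$ satisfies $\|\boldsymbol X-x_0\|<d_S(x_0)$ with positive probability. We have $d_S(x_0)\in L^p$, since $\mathcal C$ is nonempty. Let $\mathcal G=\bigcap_n\mathcal F_n$, and let $(\boldsymbol c_i)$ be a pointwise dense sequence of $\mathcal G$-measurable selections of $S$. On the weak\* compact unit ball of $\mathbb V^*$, the Carathéodory function

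$$\ell\mapsto\sum_i2^{-i}\min\Big\{1,\big(d_S(x_0)+\langle\ell,\boldsymbol c_i-x_0\rangle\big)^+\Big\}$$

has minimum $0$ by the Hahn–Banach theorem. Let $\boldsymbol\ell$ be a $\mathcal G$-measurable minimizer, so that $d_S(x_0)+\langle\boldsymbol\ell,c-x_0\rangle\le0$ for all $c\in S$. The variable $\boldsymbol Y=d_S(x_0)+\langle\boldsymbol\ell,\boldsymbol X-x_0\rangle$ is positive with positive probability, and

$$\mathbb E[\boldsymbol Y\mid\mathcal F_{n_k}]\le\big\|\mathbb E[\boldsymbol X-\boldsymbol X_k\mid\mathcal F_{n_k}]\big\|.$$

The right side tends to $0$ in $L^p$, which contradicts (13).

Conversely, let (13) fail for $\boldsymbol Y$. Along a subsequence, $(\mathbb E[\boldsymbol Y\mid\mathcal F_n])^+\to0$ in $L^1$. The convergence holds in $L^p$ too, as the $p$-th powers are uniformly integrable. Then $\boldsymbol X_n=\boldsymbol Y-(\mathbb E[\boldsymbol Y\mid\mathcal F_n])^+$ violates (14) for $S=(-\infty,0]$.

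*Weak topology.* Under Kudo convergence, $\boldsymbol X_k\rightharpoonup\boldsymbol X$ implies $\mathbb E[\boldsymbol X_k\mid\mathcal F_{n_k}]\rightharpoonup\boldsymbol X$, by a result of Piccinini [19] recalled in [17, Proposition 2]. As $\mathcal C$ is closed and convex, (14) follows.

Conversely, assume (14) for $S=\{0\}$. For $A\in\mathcal F$, let $\boldsymbol X_n=1_A-\mathbb P(A\mid\mathcal F_n)$. This sequence is uniformly bounded, so each subsequence has a weakly convergent subsequence, whose limit is $0$ by (14). Hence $\mathbb E[\boldsymbol X_n^2]=\mathbb E[\boldsymbol X_n1_A]\to0$. □

## 4. Examples of limit problems

### 4.1. Kudo-convergent sequences

For continuous $g:\Omega\to\mathbb R$,

$$\big\|g-\mathbb E[g\mid\mathcal F_n]\big\|_{L^2}^2=\int\big(m(g^2)-m(g)^2\big)\,\Lambda_{\mathcal F_n}(dm).$$

Thus $(\mathcal F_n)$ Kudo-converges to $\mathcal F$ exactly when every cluster point of the profiles is carried by cells lying over a single point $\omega$. This leaves the masses $s_i$ free. For such a cell, with $s_0=1-\sum_{i\ge1}s_i$, Problem (8) reads

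$$\begin{aligned}\min_{u_i\in\mathbb U,\ \sigma\in\mathcal P(\mathbb U)}\quad&\sum_{i\ge1}s_i\,j(\omega,u_i)+s_0\int j(\omega,u)\,\sigma(du)\\ \text{s.t.}\quad&\sum_{i\ge1}s_i\,\theta(\omega,u_i)+s_0\int\theta(\omega,u)\,\sigma(du)\in C.\end{aligned}\tag{15}$$

For $s_1=1$ this is Problem (1) in scenario $\omega$. For $s_0=1$ it is the convexification of that problem, whose expected value we denote by $v^{co}$.

If the $\mathcal F_n$ are finite, their conditional probabilities are atomless and $\kappa_n=0$. Under Kudo convergence to $\mathcal F$, the profiles then converge to the law of $\delta_{(\omega,0)}$, and

$$v_n\to v^{co}\quad\text{for all qualified data.}\tag{16}$$

### 4.2. Forgetting one coordinate

Let $\Omega=\{0,1\}^{\mathbb N}$, with independent coordinates $\boldsymbol\xi_k$ and $\mathbb P(\boldsymbol\xi_k=1)=q_k\in[\frac14,\frac12]$. The σ-algebras $\mathcal F_n=\sigma(\boldsymbol\xi_k,\ k\ne n)$ Kudo-converge to $\mathcal F$. Their cells have two blocks, of masses $1-q_n$ and $q_n$. For the data (12) we get $v_n=-2q_n$, whereas $v=0$ and $v^{co}=-1$. The limit can therefore lie strictly between $v^{co}$ and $v$, and it does not exist if $(q_n)$ oscillates.

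This sequence also shows that qualification and tolerance cannot both be removed from Theorem 6. Take $q_k=\frac12$, $\mathbb U=\{-1,0,1\}$, $j=-|u|$, $C=\{0\}$ and $\theta=(1+\sum_k2^{-k}\boldsymbol\xi_k)u$. The coefficient of $u$ takes different positive values at the two points of a cell. So only the zero control is admissible, and $v_n=0$. Yet (15) with $s_1=s_2=\frac12$ has value $-1$.

### 4.3. A sequence without Kudo limit

On the same space with $q_k=\frac12$, let $\mathcal F_n=\sigma(\boldsymbol\xi_{n+1},\boldsymbol\xi_{n+1}\boldsymbol\xi_1,\dots,\boldsymbol\xi_{n+1}\boldsymbol\xi_n)$. If $\boldsymbol Y$ depends on finitely many coordinates, then for large $n$,

$$\mathbb E[\boldsymbol Y\mid\mathcal F_n]=\boldsymbol\xi_{n+1}\boldsymbol Y+(1-\boldsymbol\xi_{n+1})\mathbb E[\boldsymbol Y].$$

For $\boldsymbol Y=\boldsymbol\xi_1$ these variables are at mutual $L^1$ distance $\frac14$. So no subsequence has a Kudo limit, whether $\mathcal F$ or another σ-algebra. By density, however, every integrable $\boldsymbol Y$ satisfies

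$$\mathbb E\big[(\mathbb E[\boldsymbol Y\mid\mathcal F_n])^+\big]\to\tfrac12\mathbb E[\boldsymbol Y^+]+\tfrac12(\mathbb E[\boldsymbol Y])^+.$$

Hence (13) holds, and item 1 of Theorem 9 applies.

The profiles converge to the equal mixture of the law of $\delta_{(\omega,0)}$ and the Dirac mass at $\mathbb P\otimes\delta_0$. For qualified data, Theorem 6 gives

$$v_n\to\tfrac12v^{co}+\tfrac12\min\{\nu(j)\mid\nu\in\mathcal Y,\ \nu(\theta)\in C\}.$$

## 5. Dual approximate dynamic programming

This method conditions a coupling constraint on an information variable $\boldsymbol Y_n$. Consider one decision stage with atomless noise and qualified data. Suppose that each $\boldsymbol Y_n$ takes finitely many values and that $\sigma(\boldsymbol Y_n)$ Kudo-converges to $\mathcal F$. By (16), the relaxed values converge to the true value if and only if $v^{co}=v$. By Jensen's inequality, this is the case for a convex control set, a convex cost and an affine constraint.

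Continuity and compactness of the data are not enough. Let one unit produce $\boldsymbol u\in[0,1]$ after observing a noise $\boldsymbol\xi$ uniform on $[0,1]$. The cost is $\boldsymbol u(1-\boldsymbol u)$ and the demand constraint is $\boldsymbol u=\frac12$, so $v=\frac14$. With $\boldsymbol Y_n=\lfloor2^n\boldsymbol\xi\rfloor$, the $(n+1)$-th binary digit of $\boldsymbol\xi$ is admissible for the relaxation, so $v_n=0$ for every $n$. All relaxed solutions take values in $\{0,1\}$, and no subsequence converges in probability to $\frac12$. The convergence of values and of a subsequence of solutions, stated at the end of [17, Section 5], thus needs a further assumption. Theorem 3 and Corollary 4 of [17] are not affected. Here the relaxed solutions converge in $\mathcal Y$ to $\mathbb P\otimes\frac12(\delta_0+\delta_1)$, the classical limit of an oscillating sequence [21].

**Remark.** Property (14) can be checked one stage at a time. For strongly continuous constraints, condition (13) at each stage can therefore replace Kudo convergence in the dynamic result [17, Theorem 5]. Theorems 6 and 7, in contrast, involve one conditioning σ-algebra per problem. We do not identify the joint Young measure limit of several stages conditioned on different σ-algebras.
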